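# A short proof of the approximation bound for the *K*-prize-collecting multicut problem in trees with submodular penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $K$-prize-collecting multicut problem in trees with submodular penalties, one deletes edges of a tree so as to separate source–sink pairs of total profit at least $K$. One pays for the deleted edges and pays a nondecreasing submodular penalty, given by a value oracle, on the pairs left connected. Liu and Li (2024) obtained a combinatorial polynomial-time $(\frac83+\frac43\kappa+\varepsilon)$-approximation, where $\kappa$ is the total curvature of the penalty. We give a short, self-contained proof of this result, with a simpler algorithm and without the $\varepsilon$. The algorithm rejects pairs fractionally, so it needs no submodular function minimization, and it guesses one edge of an optimal solution instead of $1/\varepsilon$ edges.

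**Keywords:** Multicut problem in trees; submodular penalties; $K$ prize collecting; approximation algorithm; primal-dual scheme

## 1. Introduction

A multicut is a set of edges whose removal separates each of a given list of vertex pairs. Finding a cheapest one is NP-hard even in trees (Garg et al. 1997). Two relaxations have received much attention. In the partial version, only pairs of total profit $K$ have to be separated. In the prize-collecting version, pairs may stay connected for a penalty. The $K$-prize-collecting multicut problem in trees with submodular penalties ($K$-PCMTS) contains both. This paper gives a simpler proof of the approximation theorem of Liu and Li (2024) for this problem.

### 1.1 Related works

Garg et al. (1997) gave a primal-dual 2-approximation for multicut in trees. For the partial version, Levin and Segev (2006) and Golovin et al. (2006) obtained the factor $\frac83+\varepsilon$ by Lagrangian relaxation. Könemann et al. (2011) extended the method to arbitrary profits and general covering problems. Mestre (2008) improved the factor for partial multicut in trees, without penalties, to $2+\varepsilon$.

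For submodular penalties and $K=0$, Liu and Li (2022) gave a 3-approximation. For linear penalties and unit profits, Hou et al. (2020) gave a $(4+\varepsilon)$-approximation.

For the full problem, Liu and Li (2024) proved the factor $\frac83+\frac43\kappa+\varepsilon$, and we know of no other proof. Their argument uses a dual program with a constraint for every set of pairs. It finds tight constraints by submodular function minimization (Orlin 2009), and it imports lemmas from Garg et al. (1997) and Liu and Li (2022). It also enumerates all sets of at most $1/\varepsilon$ edges.

### 1.2 Our results

We prove that the $K$-PCMTS has a deterministic, combinatorial, polynomial-time $(\frac83+\frac43\kappa)$-approximation algorithm for every nondecreasing submodular penalty given by a value oracle. The algorithm is a simplified relative of that of Liu and Li (2024), and the proof relies on no outside result. There are three simplifications.

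1. **Pairs are rejected fractionally.** Each pair is visited once and pays marginal penalties, which telescope. The dual constraints for sets of pairs then hold automatically (Lemma 2). Tight sets and submodular minimization disappear.
2. **One edge is guessed.** The guessed edge is paid for at most twice, while the target factor is at least $\frac83$. This slack absorbs all errors, so neither $\varepsilon$ nor the $n^{O(1/\varepsilon)}$ enumeration is needed.
3. **One weighted average ends the proof.** It replaces a case distinction and the maximization of a quadratic.

Several ingredients are borrowed. The outer scheme, a search for a multiplier followed by a greedy completion that loses a factor $\frac43$, is that of Levin and Segev (2006), Golovin et al. (2006) and Könemann et al. (2011). The bottom-up order and the idea of the pruning are due to Garg et al. (1997). The intermediate factor $2+\kappa$ is due to Liu and Li (2024). Guessing the most expensive element appears in Gandhi et al. (2004).

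The fractional step adapts the greedy method of Koufogiannakis and Young (2013) to the Lovász extension of the penalty (Lovász 1983); Wang and Wong (2016) use related water-filling for online vertex cover. The telescoping is that of Edmonds (1970). Our contribution is to show that this step is enough for the factor $2+\kappa$, and to derive the theorem from it by a short argument.

The problem is defined in Section 2, and the proof occupies Section 3. Section 4 notes that the same algorithm has a slightly better factor when $\kappa>0$.

## 2. Preliminaries

An instance consists of a tree $T=(V,E)$ on $n$ vertices with edge costs $c_e>0$, a set $\mathscr P=\{1,\dots,m\}$ of vertex pairs with profits $p_j>0$, a bound $K$, and a penalty function $\pi:2^{\mathscr P}\to\mathbf R_{\ge0}$ with $\pi(\emptyset)=0$. All values are rational, and $\pi$ is evaluated by a polynomial-time oracle. For a vector $x$, we write $x(X)=\sum_{i\in X}x_i$.

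Let $L_j$ be the edge set of the path joining pair $j$. For $M\subseteq E$, put
$$D_M=\{j:L_j\cap M\ne\emptyset\},\qquad R_M=\mathscr P\setminus D_M .$$
The set $M$ is **feasible** if $p(D_M)\ge K$; we assume that a feasible set exists. For edge weights $w$, put
$$F_w(M)=w(M)+\pi(R_M).$$
The $K$-PCMTS asks for a feasible $M$ minimizing $F_c(M)$. The minimum is denoted by $OPT$.

Write $\pi(j|X)=\pi(X\cup\{j\})-\pi(X)$ for $j\notin X$. The penalty is **nondecreasing** and **submodular**: these marginals are nonnegative and do not increase as $X$ grows. Its **total curvature** (Conforti and Cornuéjols 1984) is the least $\kappa\in[0,1]$ such that $\pi(j|\mathscr P\setminus\{j\})\ge(1-\kappa)\pi(\{j\})$ for all $j$. Every marginal of $j$ therefore lies between $(1-\kappa)\pi(\{j\})$ and $\pi(\{j\})$, and so
$$\pi(j|X)\ge(1-\kappa)\,\pi(j|X')\qquad\text{whenever } j\notin X\cup X'. \tag{1}$$

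Root $T$ anywhere. The **top** of $L_j$ is its vertex nearest to the root. It splits $L_j$ into two **legs**, which may be empty. We number the pairs so that the depths of their tops are nonincreasing.

## 3. The *K*-PCMTS

Subsection 3.1 replaces the profit constraint by an extra penalty of $\lambda$ per unit of unseparated profit. Subsection 3.2 chooses $\lambda$ and restores the constraint.

### 3.1 The primal-dual algorithm with fractional rejection

Fix $\lambda\ge0$ and weights $w_e\in[0,\infty]$. Each pair $j$ receives a level $z_j\in[0,1]$, the extent to which we pay for rejecting it, and a payment $y_j$. The **load** of an edge $e$ is the sum of the payments fixed so far over the pairs with $e\in L_j$. The edge is **tight** if its load equals $w_e$.

**Algorithm 1.**

*Phase 1.* For $j=1,\dots,m$, let $g_j(t)=\pi\big(j\,\big|\,\{i<j:z_i>t\}\big)$, and set
$$u_j=\int_0^{z_j}g_j(t)\,dt,\qquad y_j=u_j+\lambda p_jz_j,$$
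where $z_j\in[0,1]$ is as large as possible subject to every edge $e$ having load at most $w_e$.

*Phase 2.* Let $M$ be the set of tight edges. For $j=m,\dots,1$, if $y_j>0$, then on each leg of $L_j$ delete from $M$ all of its edges except the highest. Output $M$.

The choice $z_j=0$ is always allowed, and $y_j$ is continuous and nondecreasing in $z_j$. Hence $z_j$ is well defined, and if $z_j<1$, then some edge of $L_j$ is tight after step $j$ of Phase 1.

**Lemma 1.** *The output $M$ satisfies $w(M)\le2y(D_M)$, and $z_k=1$ for every $k\in R_M$.*

*Proof.* All edges of $M$ are tight, and $|M\cap L_j|\le2$ whenever $y_j>0$. Hence $w(M)=\sum_jy_j|M\cap L_j|\le2y(D_M)$.

Suppose that $z_k<1$, and take an edge of $L_k$ that is tight after step $k$ of Phase 1. It lies on no $L_j$ with $j>k$ and $y_j>0$, so it is still in $M$ when Phase 2 reaches $k$. Now suppose that a step $j\le k$ deletes an edge $e\in L_k$, keeping an edge $f$ above it on the same leg of $L_j$. The tops of $L_j$ and $L_k$ both lie on the path from $e$ to the root, and the top of $L_k$ is at least as high. Hence $f\in L_k$. Thus $M$ continues to meet $L_k$, and $k\in D_M$. □

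**Lemma 2.** *Every $X\subseteq\mathscr P$ satisfies $u(X)\le\pi(X)$. If $z_j=1$ for all $j\in X$, then also*
$$\pi(X)\le u(X)+\kappa\,u(\mathscr P\setminus X).$$

*Proof.* For $0\le t<1$, let $S_t=\{j:z_j>t\}$. By definition, for every $X$,
$$u(X)=\int_0^1\sum_{j\in X\cap S_t}g_j(t)\,dt .$$
Build $X\cap S_t$ by inserting its elements in increasing order. By submodularity, inserting $j$ raises $\pi$ by at least $g_j(t)$. So the integrand is at most $\pi(X\cap S_t)\le\pi(X)$, which proves the first claim.

For the second claim, we have $X\subseteq S_t$, and $\pi(S_t)=\sum_{j\in S_t}g_j(t)$ by telescoping. Remove the elements of $S_t\setminus X$ one at a time. By (1), removing $j$ lowers $\pi$ by at least $(1-\kappa)g_j(t)$. Therefore
$$\pi(X)\le\sum_{j\in X}g_j(t)+\kappa\sum_{j\in S_t\setminus X}g_j(t),$$
and the claim follows by integrating over $t$. □

**Lemma 3.** *The output $M$ and every feasible $N\subseteq E$ satisfy*
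$$F_w(M)\le(2+\kappa)\big(F_w(N)+\lambda(p(D_M)-K)\big).$$

*Proof.* Put $Y=y(D_M)+u(R_M)$. By Lemmas 1 and 2, and since $u\le y$,
$$F_w(M)\le2y(D_M)+u(R_M)+\kappa\,u(D_M)\le(2+\kappa)Y .$$
Since $z_j=1$ on $R_M$, we have $Y=y(\mathscr P)-\lambda p(R_M)$. The load constraints give $y(D_N)\le w(N)$, and Lemma 2 gives $y(R_N)\le\pi(R_N)+\lambda p(R_N)$. Hence
$$Y\le F_w(N)+\lambda\big(p(R_N)-p(R_M)\big)\le F_w(N)+\lambda\big(p(D_M)-K\big).\qquad\square$$

### 3.2 Approximation algorithm for the *K*-PCMTS

Let $p_{\min}=\min_jp_j$.

**Algorithm 2.** Take $\emptyset$ as a candidate if it is feasible. Then perform the following steps for each edge $h$, and finally output the candidate with the least value of $F_c$.

1. Put $\gamma=c_h$ and $w_h=0$. For $e\ne h$, put $w_e=c_e$ if $c_e\le\gamma$, and $w_e=\infty$ otherwise. Let $M_\lambda$ denote the output of Algorithm 1 for $w$ and $\lambda$, and put $\Lambda=2\gamma/p_{\min}$.
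2. If $M_0$ is feasible, take it as a candidate and go to the next edge. Otherwise, if $M_\Lambda$ is infeasible, go to the next edge.
3. Bisect $[0,\Lambda]$, keeping a feasible output at the upper end and an infeasible output at the lower end. Stop with a feasible $A=M_{\lambda_1}$ and an infeasible $B=M_{\lambda_2}$ such that $0<\lambda_1-\lambda_2\le\gamma/(4p(\mathscr P))$.
4. Assign each pair of $D_A\setminus D_B$ to one edge of $A$ on its path, and let $\varphi_e$ be the profit assigned to $e$. Sort the edges with $\varphi_e>0$ by nondecreasing $w_e/\varphi_e$. Let $A'$ be the shortest prefix with $\varphi(A')\ge K-p(D_B)$. Take $A$ and $A'\cup B$ as candidates.

The bisection does not need $p(D_{M_\lambda})$ to be monotone in $\lambda$. For the sets found in step 3, put
$$\alpha=\frac{K-p(D_B)}{p(D_A)-p(D_B)}\in(0,1].$$

**Lemma 4.** *The prefix $A'$ exists, $A'\cup B$ is feasible, and $w(A')\le\alpha w(A)+\gamma$.*

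*Proof.* Since $\varphi(A)\ge p(D_A)-p(D_B)$, we have $0<K-p(D_B)\le\alpha\varphi(A)$. So $A'$ exists and is nonempty. The pairs assigned to $A'$ lie outside $D_B$, so $A'\cup B$ is feasible.

Without its last edge, $A'$ carries less than an $\alpha$ fraction of $\varphi(A)$. By the sorting, it then carries at most an $\alpha$ fraction of $w(A)$. The last edge was tight, so its weight is finite and hence at most $\gamma$. □

**Lemma 5.** *Algorithm 2 runs in polynomial time.*

*Proof.* It calls Algorithm 1 a total of $O\big(n\log(8p(\mathscr P)/p_{\min})\big)$ times. In Algorithm 1, $g_j$ is a step function with at most $j$ pieces, whose breakpoints are earlier levels. Thus $z_j$ is found by scanning these pieces, and one run uses $O(m^2)$ oracle calls and polynomially many arithmetic operations.

To bound the length of the numbers, scale the finite weights, the values $\lambda p_j$ and the oracle answers of the run to integers. Each $y_j$ is then an integer combination of $1,z_1,\dots,z_j$. Each $z_j<1$ is obtained by dividing an integer combination of $1,z_1,\dots,z_{j-1}$ by one positive integer slope $g_j(t)+\lambda p_j$. The product of these at most $m$ slopes is a common denominator of polynomial length. □

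**Theorem.** *For every feasible instance of the $K$-PCMTS whose penalty is nondecreasing and submodular with total curvature $\kappa$, Algorithm 2 outputs in polynomial time a feasible set with objective value*
$$OUT\le\Big(\frac83+\frac43\kappa\Big)\,OPT .$$

*Proof.* All candidates are feasible, and Lemma 5 gives the running time. Put $r=2+\kappa$, and let $M^*$ be an optimal solution. If $M^*=\emptyset$, it is a candidate. Otherwise, consider the iteration in which $h$ is a most expensive edge of $M^*$. Then
$$F_w(M^*)=OPT-\gamma,\qquad F_c(M)\le F_w(M)+\gamma\quad\text{for all }M\subseteq E .$$

If $M_0$ is feasible, Lemma 3 gives $OUT\le r(OPT-\gamma)+\gamma\le r\cdot OPT$. So assume that it is not.

In the run with $\lambda=\Lambda$, each $j\in D_{M^*}$ has an edge of weight at most $\gamma$ on its path. Hence $\Lambda p_jz_j\le y_j\le\gamma$, and so $z_j\le\frac12$. By Lemma 1, $M_\Lambda$ separates $j$. Thus $M_\Lambda$ is feasible, and steps 3 and 4 are executed.

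Let $a=F_w(A)$ and $b=F_w(B)$. Apply Lemma 3 to $A$ and to $B$, with $N=M^*$. Since $\alpha p(D_A)+(1-\alpha)p(D_B)=K$, we obtain
$$\alpha a+(1-\alpha)b\le r\big(OPT-\gamma+\alpha(\lambda_1-\lambda_2)(p(D_A)-K)\big)\le r\big(OPT-\tfrac34\gamma\big).\tag{2}$$

By Lemma 4 and the monotonicity of $\pi$, we have $F_w(A'\cup B)\le\alpha a+b+\gamma$. Hence $OUT\le\mu+2\gamma$, where $\mu=\min\{a,\ \alpha a+b\}$. Weight the two terms of this minimum by $\alpha^2$ and $1-\alpha$. As $\alpha^2+1-\alpha\ge\frac34$,
$$\tfrac34\mu\le\alpha^2a+(1-\alpha)(\alpha a+b)=\alpha a+(1-\alpha)b .$$
Together with (2) and $r\ge2$, this gives
$$OUT\le\tfrac43r\cdot OPT-r\gamma+2\gamma\le\tfrac43r\cdot OPT=\Big(\frac83+\frac43\kappa\Big)OPT.\qquad\square$$

## 4. Final Remarks

The proof gives slightly more, because the edges borrowed from $A$ do not carry its penalty. Let $Y_A$ and $Y_B$ be the values of $Y$, from the proof of Lemma 3, in the runs producing $A$ and $B$. The computation in (2) shows that $\alpha Y_A+(1-\alpha)Y_B\le OPT-\frac34\gamma$. Lemma 1 gives $w(A)\le2Y_A$, so
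$$OUT-2\gamma\le\min\{rY_A,\ rY_B+2\alpha Y_A\}.$$
Weight these two terms by $\alpha-2\alpha(1-\alpha)/r$ and $1-\alpha$. The weights are nonnegative with sum at least $1-\frac1{2r}$, and the weighted sum of the terms is $r(\alpha Y_A+(1-\alpha)Y_B)$. Since $\frac{2r^2}{2r-1}\ge\frac83$, the terms in $\gamma$ are absorbed as before. Algorithm 2 therefore has factor at most
$$\frac{2r^2}{2r-1}\le\frac83+\kappa .$$

Mestre (2008) showed that, for general partial covering, the loss of $\frac43$ cannot be avoided when the Lagrangian subroutine is used as a black box. We leave open whether the explicit form of Algorithm 1 allows a comparably short proof of the factor $2+\kappa+\varepsilon$.
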